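# The vanishing wear limit of a dynamic viscoelastic contact problem with friction: convergence and runaway

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic contact of a Kelvin–Voigt layer with a moving foundation, under Coulomb's law and the wear condition $-\sigma_\nu=\beta|\dot u_\nu|$. The constant $\beta$ is inversely proportional to Archard's wear coefficient, and we ask what happens as $\beta\to\infty$. For every friction coefficient there is, along a subsequence, a runaway time $T^*$ after which the energy norm grows exponentially at a rate of order $\beta^2$. If the viscosities satisfy $4-2\sqrt5\le\zeta/\eta\le2$, the rate is asymptotic to $\beta^2/(\rho(\zeta+2\eta))$, whatever the friction, elasticity and loads. This range of viscosities is optimal. Before $T^*$, the solutions converge to wear-free bilateral contact, provided the friction coefficient is below an explicit bound greater than one. For fast sliding, $T^*$ is then the time at which the wear-free pressure crosses zero.

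## 1. Introduction

A body that slides on a rigid foundation loses material. In a simplified form of Archard's law, the wear $w$ satisfies $\dot w=-k_w|v^*|\sigma_\nu$, where $k_w$ is the wear coefficient and $v^*$ is the velocity of the foundation. Combined with $u_\nu=-w$ and $\dot w\ge0$, this leads to the contact condition
$$-\sigma_\nu=\beta|\dot u_\nu|,\qquad \beta=(k_w|v^*|)^{-1}.\tag{1.1}$$

Chen, Han and Sofonea [3] analysed the quasistatic problem with this condition. Related sliding problems with wear were treated by Ciulcu et al. [5] and Bartosz [2]. Chen, Huang and Xiao [4] studied the dynamic problem with (1.1) and Coulomb friction by the Rothe method. Their solvability theorem requires $\beta(1+\mu)$, where $\mu$ is the friction coefficient, to be smaller than a multiple of the viscosity. For wear with normal compliance, see Kuttler and Shillor [10].

Small $\beta$ means rapid wear, whereas sliding parts are designed to wear slowly. It is therefore natural to ask: *does the model of [4] reduce to wear-free contact as the wear coefficient tends to zero?* We have not found this question in the literature. The closest limit we know is the penalization of Jarušek and Eck [7], which uses the monotone law $-\sigma_\nu=\beta(\dot u_\nu)_+$. The law (1.1) supplies energy wherever $\dot u_\nu<0$, so the uniform energy estimate behind that method is not available.

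In this paper we answer the question for a periodic layer with linear isotropic viscosity and smooth data. The answer is yes up to a runaway time, and no after it. We find the exact growth rate after this time and the optimal range of viscosities in which it is universal (Theorems 4.1 and 4.2). We prove convergence before it (Theorem 5.1), and we locate it for fast sliding (Theorem 6.1). The main new tool is Lemma 5.1, which uses the positivity of the pressure to bound it in $L^2$ unless it is exponentially large shortly afterwards.

Several ideas come from elsewhere. The scale $\beta^2$ is familiar from the linear scalar Robin problem [12]. The half-space computation goes back to Lamb [11], and half-space estimates determine the admissible friction in [7] too. Testing against a positive mode is Kaplan's method [8]. Theorem 4.2 uses a variant of logarithmic convexity [1], and Lemma 6.2 is in the spirit of Renard's uniqueness criterion [13].

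Section 2 states the problems, and Section 3 reduces them to the contact surface. Section 4 treats the runaway, Section 5 the wear-free limit, and Section 6 fast sliding.

## 2. Preliminaries

Let $d\in\{2,3\}$, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=\mathbb T^{d-1}\times(-\ell,0)$, with points $x=(x',x_d)$. The layer is clamped on $\Gamma_1=\{x_d=-\ell\}$. The contact surface is $\Gamma_3=\{x_d=0\}$, with normal $\nu=e_d$. Subscripts $\nu$ and $\tau$ denote normal and tangential components. Put $I=[0,T]$, $\Sigma_t=\Gamma_3\times(0,t)$ and $\Sigma=\Sigma_T$. In this geometry the model of [4] is the following.

**Problem 2.1.** Find $u$ and $\sigma$ such that
$$\begin{cases}\sigma=\mathbb A\varepsilon(\dot u)+\mathbb G\varepsilon(u),\quad \rho\ddot u=\operatorname{Div}\sigma+f_0&\text{in }\Omega\times(0,T),\\ u=0&\text{on }\Gamma_1\times(0,T),\\ -\sigma_\nu=\beta|\dot u_\nu|,\quad|\sigma_\tau|\le-\mu\sigma_\nu,\quad\sigma_\tau\cdot(\dot u_\tau-v^*)=\mu\sigma_\nu|\dot u_\tau-v^*|&\text{on }\Sigma,\\ u(0)=u_0,\quad\dot u(0)=v_0&\text{in }\Omega.\end{cases}$$

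Let $H=L^2(\Omega;\mathbb R^d)$ and $V=\{\phi\in H^1(\Omega;\mathbb R^d):\phi=0\text{ on }\Gamma_1\}$, and set
$$\langle Au,\phi\rangle=\int_\Omega\mathbb G\varepsilon(u):\varepsilon(\phi),\qquad\langle Bu,\phi\rangle=\int_\Omega\mathbb A\varepsilon(u):\varepsilon(\phi).$$
The following assumptions are in force throughout.

- **H(1)** $\mathbb A\varepsilon=2\eta\varepsilon+\zeta(\operatorname{tr}\varepsilon)\mathrm{Id}$, with constants $\eta>0$ and $2\eta+d\zeta>0$.
- **H(2)** $\mathbb G$ is a constant, symmetric, positive definite tensor.
- **H(3)** $\rho>0$, $\mu\ge0$ and $v^*$ are constant, and $v^*\cdot\nu=0$.
- **H(4)** $f_0\in C^\infty(\overline\Omega\times I)$, $u_0,v_0\in V\cap C^\infty(\overline\Omega)$, and $v_{0\nu}=0$ on $\Gamma_3$.

Only $\beta\ge1$ varies, and the constants $c,C>0$ do not depend on it. We write
$$m=\zeta+2\eta,\quad\kappa=\sqrt{\eta/m}\in(0,1),\quad\omega_0=\frac1{\rho m},\quad\mu_*=\frac1{\max\{\kappa^2,1-2\kappa\}}>1 .$$
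Writing out the subdifferential in the quasi-variational inequality of [4] gives the weak formulation.

**Problem 2.2.** Find $u\in H^1(I;V)$ with $\ddot u\in L^2(I;V^*)$, and a tangential field $\xi$, such that $v=\dot u$ satisfies
$$\langle\rho\dot v+Bv+Au,\phi\rangle=(f_0,\phi)_H-\int_{\Gamma_3}q\cdot\phi\quad\forall\phi\in V,\qquad u(0)=u_0,\ v(0)=v_0,\tag{2.1}$$
$$q=p(\nu+\mu\xi),\qquad|\xi|\le1,\qquad\xi\cdot(v_\tau-v^*)=|v_\tau-v^*|\quad\text{on }\Sigma,\tag{2.2}$$
with $p=\beta|v_\nu|$.

Its formal limit describes bilateral contact without wear.

**Problem 2.3.** Find $u$, $\xi$ and $p\in L^2(\Sigma)$ satisfying (2.1) and (2.2), with $v_\nu=0$ and $p\ge0$ on $\Sigma$.

The energy norm $\mathcal E=(\rho\|v\|_H^2+\langle Au,u\rangle)^{1/2}$ of a solution of (2.1) satisfies
$$\tfrac12(\mathcal E^2)'+\langle Bv,v\rangle=(f_0,v)_H-\int_{\Gamma_3}q\cdot v.\tag{2.3}$$
A routine argument shows that solvability needs no smallness condition.

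**Lemma 2.1.** *For all $\beta$ and $\mu$, Problem 2.2 has a solution, and $u$ is unique.*

*Proof.* Fix $0\le p\in L^2(\Sigma)$. The linear problem (2.1) defines a continuous affine map $q\mapsto-v|_\Sigma$ on $L^2(\Sigma)$, which is monotone by (2.3) for differences. Take $q=p\nu+r$, with $r$ in the bounded closed convex set of tangential fields such that $|r|\le\mu p$. A variational inequality for a continuous monotone operator on such a set is solvable [9, Ch. III]. Hence some $r$ satisfies $\int_\Sigma(v^*-v_\tau)\cdot(r'-r)\ge0$ for all $r'$ in the set, which gives (2.2).

For two pressures, (2.2) yields $(q_1-q_2)\cdot(v_1-v_2)\ge-(1+\mu)|p_1-p_2||v_1-v_2|$. Multiply the energy identity for the difference by $e^{-2\gamma t}$, and use $\sqrt\gamma\|\phi\|^2_{L^2(\Gamma_3)}\le C(\gamma\|\phi\|_H^2+\|\phi\|_V^2)$. We obtain
$$\|e^{-\gamma t}(v_1-v_2)\|_{L^2(\Sigma)}\le C\gamma^{-1/2}\|e^{-\gamma t}(p_1-p_2)\|_{L^2(\Sigma)} .$$
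The same identity shows that $p$ determines $u$. Thus $p\mapsto\beta|v_\nu|$ is a contraction for large $\gamma$. ∎

We denote this solution by $u_\beta$, its pressure by $p_\beta$, and its energy norm by $\mathcal E_\beta$.

## 3. The boundary equation for Problem 2.2

For $k\in\mathbb R^{d-1}$ and $\phi\in X=H^1(-\infty,0;\mathbb C^d)$, define $\varepsilon_k\phi$ by $\varepsilon(e^{ik\cdot x'}\phi)=e^{ik\cdot x'}\varepsilon_k\phi$. For $s\in\mathcal S=\{s\ne0:|\arg s|\le3\pi/4\}$, put
$$\mathfrak b^0(\phi,\psi)=\int_{-\infty}^0\big(\rho s\,\phi\cdot\bar\psi+\mathbb A\varepsilon_k\phi:\overline{\varepsilon_k\psi}\big),\qquad\mathfrak b(\phi,\psi)=\mathfrak b^0(\phi,\psi)+\frac1s\int_{-\infty}^0\mathbb G\varepsilon_k\phi:\overline{\varepsilon_k\psi}.$$
Let $\langle k\rangle=1+|k|$, $\Lambda=(|k|^2+|s|)^{1/2}$ and $\|\phi\|_\Lambda^2=\|\phi'\|_{L^2}^2+\Lambda^2\|\phi\|_{L^2}^2$, so that $\Lambda|\phi(0)|^2\le\|\phi\|_\Lambda^2$. The form $\mathfrak b^0$ is uniformly bounded in this norm. Korn's inequality in a half-space gives $|\mathfrak b^0(\phi,\phi)|\ge c\|\phi\|_\Lambda^2$. Both facts hold for $\mathfrak b$ when $|s|\ge\gamma/2$, where $\gamma\ge2$ is now a fixed large number.

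Let $X_\ell=\{\phi\in X:\phi=0\text{ for }x_d\le-\ell\}$. Given $q\in\mathbb C^d$, let $\phi^0\in X$ and $\phi\in X_\ell$ solve
$$\mathfrak b^0(\phi^0,\psi)=q\cdot\bar\psi(0)\quad\forall\psi\in X,\qquad\mathfrak b(\phi,\psi)=q\cdot\bar\psi(0)\quad\forall\psi\in X_\ell.$$
Define matrices, analytic in $s$, by $K^0(k,s)q=\phi^0(0)$ and $K(k,s)q=\phi(0)$. Set
$$D=1/K_{\nu\nu},\qquad Rq_\tau=D\,\nu\cdot Kq_\tau,\qquad D_0=\sqrt{\rho ms},$$
and define $D^0,R^0$ from $K^0$ in the same way.

Coercivity gives $\|\phi\|_\Lambda\le C\Lambda^{-1/2}|q|$. For $q=\nu$, testing with $e^{\Lambda x_d}\nu$, cut off near $-\ell$, gives the reverse bound. Since $\overline{K_{\nu\nu}}=\mathfrak b(\phi,\phi)$ in that case,
$$|K|\le C/\Lambda,\qquad c\Lambda\le|D|\le C\Lambda,\qquad|R|\le C,\qquad\operatorname{Re}D\ge0\ \text{ if }\operatorname{Re}s\ge\gamma.\tag{3.1}$$
The same bounds hold for $K^0,D^0,R^0$. Moreover $K^0(\lambda k,\lambda^2s)=\lambda^{-1}K^0(k,s)$ for $\lambda>0$.

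**Lemma 3.1.** *We have $D^0(0,s)=D_0$, $R^0(0,s)=0$, and $|R^0|\le1/\mu_*$ for $\operatorname{Re}s>0$. The number*
$$\omega=\sup\{sK^0_{\nu\nu}(k,s)^2:k\in\mathbb R^{d-1},\ s>0\}\in[\omega_0,\infty)$$
*equals $\omega_0$ if and only if*
$$\tfrac12\le\kappa\le\tfrac{1+\sqrt5}4,\qquad\text{that is,}\qquad4-2\sqrt5\le\zeta/\eta\le2.\tag{3.2}$$

*Proof.* Rotate so that $k=re_1$ with $r\ge0$. The component orthogonal to $e_1$ and $\nu$ decouples. Put
$$z=\rho s/\eta,\quad a=\sqrt{r^2+\kappa^2z},\quad b=\sqrt{r^2+z},\quad g=2r^2+z .$$
The decaying solutions $(ir,a)e^{ax_d}$ and $(b,-ir)e^{bx_d}$ have tractions $\eta(2ira,g)$ and $\eta(g,-2irb)$. By coercivity, $\Delta=g^2-4r^2ab\neq0$. Solving the $2\times2$ system gives
$$K^0_{\nu\nu}=\frac{az}{\eta\Delta},\qquad|R^0|=\frac r{|a|}\left|\frac{g-2ab}z\right|=\frac r{|a|}\left|\frac{(1-\kappa^2)^2}Z-\kappa^2\right|,\qquad Z=\frac{(a+b)^2}z.$$
The values at $k=0$ follow.

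Let $\operatorname{Re}s>0$ and $y=r^2/z$. Then $|a|\ge r$ and $Z=(\sqrt{y+\kappa^2}+\sqrt{y+1})^2$. In the right half-plane, $\operatorname{Re}(\sqrt\alpha\sqrt{\alpha'})\ge(\operatorname{Re}\alpha\operatorname{Re}\alpha')^{1/2}$, because the cosine is log-concave. Hence $\operatorname{Re}Z\ge(1+\kappa)^2$. So $(1-\kappa^2)^2/Z-\kappa^2$ lies in the closed disc with diameter $[-\kappa^2,1-2\kappa]$, and $|R^0|\le1/\mu_*$.

To compute $\omega$, scale to $z=1$. Then $\omega=\omega_0$ means that $a\le\kappa\Delta$ for all $r>0$. We have $\Delta=1+4r^2b(b-a)$, $b-a=(1-\kappa^2)/(a+b)$ and $a-\kappa=r^2/(a+\kappa)$. The condition therefore reads
$$4\kappa(1-\kappa^2)\frac{b(a+\kappa)}{a+b}\ge1\quad\text{for all }r>0 .$$
The fraction increases in $a$ and in $b$, since $b>\kappa$. It thus suffices to let $r\to0$, which gives $8\kappa^2(1-\kappa)\ge1$. This is $(2\kappa-1)(4\kappa^2-2\kappa-1)\le0$, which is (3.2). ∎

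**Lemma 3.2.** *For $s\in\mathcal S$ with $|s|\ge\gamma/2$,*
$$|K-K^0|\le\frac C{|s|\Lambda},\qquad|D-D_0|\le C\langle k\rangle,\qquad|R|\le C\langle k\rangle|s|^{-1/2}.\tag{3.3}$$
*If $\mu<\mu_*$, then $\gamma$ can be fixed so that $\theta:=\mu\sup_{k,\,\operatorname{Re}s\ge\gamma}|R|<1$.*

*Proof.* Replacing $(\phi,\psi)$ by $(e^{\delta\Lambda x_d}\phi,e^{-\delta\Lambda x_d}\psi)$ changes $\mathfrak b^0$ by a form of norm $O(\delta)$. For a small fixed $\delta>0$, it follows that $\|e^{-\delta\Lambda x_d}\phi^0\|_\Lambda\le C\Lambda^{-1/2}|q|$. Let $\chi$ be a cutoff equal to $1$ on $[-\ell/2,0]$ and to $0$ below $-\ell$. For $\psi\in X_\ell$,
$$\mathfrak b(\phi-\chi\phi^0,\psi)=\mathfrak b^0((1-\chi)\phi^0,\psi)-(\mathfrak b-\mathfrak b^0)(\chi\phi^0,\psi).$$
Hence $\|\phi-\chi\phi^0\|_\Lambda\le C(e^{-c\Lambda}+|s|^{-1})\Lambda^{-1/2}|q|$, which proves the first bound.

With (3.1), this gives $|D-D^0|\le C\Lambda/|s|$ and $|R-R^0|\le C/|s|$. By smoothness at $|s|=1$, homogeneity and (3.1), we also have $|D^0-D_0|\le C|k|$ and $|R^0|\le C|k||s|^{-1/2}$. The remaining claims follow from these bounds and Lemma 3.1. ∎

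By Cauchy's estimate, applying $s\partial_s$ preserves the upper bounds in (3.1) and (3.3) on $\operatorname{Re}s\ge\gamma$.

We now take Fourier series in $x'$ and Laplace transforms in $t$. Functions on $\Sigma$ are extended by zero. For $h$ on $\Gamma_3\times\mathbb R$, put
$$\|h\|_t^2=\int_{-\infty}^te^{-2\gamma r}\|h(r)\|^2_{L^2(\Gamma_3)}\,dr,$$
and write $\|h\|_*$ when $t=\infty$. By the Paley–Wiener theorem, a bounded symbol $M(k,s)$ that is analytic on $\operatorname{Re}s\ge\gamma$ defines a causal operator, and
$$\|Mh\|_t\le(\sup|M|)\,\|h\|_t\quad\text{for all }t.\tag{3.4}$$

For uniform bounds we use $Y=L^2(I;H^8(\Gamma_3))\cap L^\infty(\Sigma)$. This is a Banach algebra, by Moser's inequality $\|gh\|_{H^8}\le C(\|g\|_{L^\infty}\|h\|_{H^8}+\|h\|_{L^\infty}\|g\|_{H^8})$.

**Lemma 3.3.** *Let $M$ be as above, with $[M]:=\sup\langle k\rangle^{-1}|s|^{3/8}(|M|+|s\partial_sM|)<\infty$. Then*
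$$\|Mh\|_{L^\infty(\Sigma)}\le C[M]\,\|h\|_{L^2(\Sigma)}^{1/8}\|h\|_Y^{7/8},\qquad\|Mh\|_Y\le C(\sup|M|+[M])\|h\|_Y .$$
*In particular, $K$ and $R$ are bounded on $Y$.*

*Proof.* Split the inverse Laplace integral at $|\operatorname{Im}s|=1/t$, and integrate by parts in the outer region. This bounds the kernel of $M(k,\cdot)$ by $C[M]\langle k\rangle t^{-5/8}$ on $(0,T]$. Since $t^{-5/8}\in L^{4/3}(0,T)$ and $H^2(\Gamma_3)\subset L^\infty(\Gamma_3)$, we get $\|Mh\|_{L^\infty}\le C[M]\|h\|_{L^4H^3}$. Interpolation gives
$$\|h\|_{L^4H^4}^2\le C\|h\|_{L^\infty L^2}\|h\|_{L^2H^8},\qquad\|h\|^2_{L^4L^2}\le\|h\|_{L^\infty L^2}\|h\|_{L^2L^2},$$
and $\|h\|_{L^4H^3}\le C\|h\|_{L^4L^2}^{1/4}\|h\|_{L^4H^4}^{3/4}$. This proves the first bound. The second follows from it and (3.4). ∎

Let $v^f$ be the velocity solving (2.1) with $q=0$.

**Lemma 3.4.** *We have $v^f|_\Sigma\in Y$. There is $p^0\in Y$ such that every solution of (2.1) with $q=p(\nu+\mu\xi)\in L^2(\Sigma)$ satisfies*
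$$v=v^f-Kq,\qquad v_\nu=K_{\nu\nu}\big(p^0-p-\mu R(p\xi)\big)\quad\text{on }\Sigma.\tag{3.5}$$
*If $v_\nu=0$ on $\Sigma_t$, then $p=p^0-\mu R(p\xi)$ on $\Sigma_t$.*

*Proof.* The first identity is the transform of the equation for $v-v^f$.

Subtract $u_0+tv_0$ from the solution with $q=0$. The difference has zero initial data, a smooth volume force $F$ and a smooth traction $g$. Extend $F$ and $g$ smoothly to compact support in $t\ge0$. Then $v^f=v_0+Kg+h$ on $\Sigma$, where coercivity gives, for every $N$,
$$|\hat h|\le C\Lambda^{-3/2}\|\hat F\|_{L^2(-\ell,0)}\le C_N\Lambda^{-3/2}\langle k\rangle^{-N}|s|^{-1}.$$
Thus $\hat h$ and $D\hat h_\nu$ are $O(\langle k\rangle^{-N}|s|^{-5/4})$, so they are transforms of causal functions in $C(I;H^8)$. Since $v_{0\nu}=0$, we may take $p^0=g_\nu+Rg_\tau+Dh_\nu$.

For the last claim, apply the bounded causal multiplier $D/(|k|+s)$ to the second identity in (3.5). Then apply $|k|+\partial_t$ to each mode. ∎

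## 4. The runaway time and the growth rate

In this section $\mu\ge0$ is arbitrary. The total normal force and its impulse are
$$P_\beta(t)=\int_{\Gamma_3}p_\beta(t),\qquad\Pi_\beta(t)=\int_0^tP_\beta .$$
We often drop the index $\beta$.

**Lemma 4.1.** *For times in $I$, with $t_1\le t_2$,*
$$\mathcal E(t_2)\le Ce^{\omega(\beta+1)^2(t_2-t_1)}(\mathcal E(t_1)+\beta),\tag{4.1}$$
$$\Pi(t+\beta^{-2})-\Pi(t)\le C(\mathcal E(t)+\beta),\tag{4.2}$$
$$\mathcal E(t)+\|p\|_t\le C\beta^3(1+\Pi(t)).\tag{4.3}$$

*Proof.* For $s>0$ the form $\mathfrak b^0$ is an inner product, so $|\psi_\nu(0)|^2\le K^0_{\nu\nu}\mathfrak b^0(\psi,\psi)$. Take $s=\omega\alpha^2$ and sum over the modes:
$$\alpha\|\phi_\nu\|_{L^2(\Gamma_3)}^2\le\langle B\phi,\phi\rangle+\omega\alpha^2\rho\|\phi\|_H^2\qquad(\phi\in V,\ \alpha>0).\tag{4.4}$$
By (2.2), $\xi\cdot v_\tau\ge-|v^*|$. Hence
$$-q\cdot v\le\beta v_\nu^2+\mu\beta|v^*||v_\nu|\le(\beta+\tfrac12)v_\nu^2+C\beta^2.$$
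Now (2.3), and (4.4) with $\alpha=\beta+1$, give
$$\tfrac12(\mathcal E^2)'+\tfrac12\|v_\nu\|^2_{L^2(\Gamma_3)}\le(\omega(\beta+1)^2+1)\mathcal E^2+C\beta^2.$$
Gronwall's inequality proves (4.1). Integrating over $[t,t+\beta^{-2}]$ and using the Cauchy–Schwarz inequality then proves (4.2).

For (4.3), set $q=0$ after time $t$. Then $|\hat q|\le C\Pi(t)$ on $\operatorname{Re}s=\gamma$. The set of $(k,\operatorname{Im}s)\in\mathbb Z^{d-1}\times\mathbb R$ with $\Lambda\le N\beta$ has measure at most $C(N\beta)^{d+1}$. Plancherel's theorem, (3.1) and (3.5) yield
$$\|p\|_t\le C\beta+\beta\|Kq\|_t\le C\beta+CN^{-1}\|p\|_t+C\beta(N\beta)^{(d+1)/2}\Pi(t).$$
Fix $N$ large. Finally, $\mathcal E(t)\le C(1+\|p\|_t)$ by (2.3). ∎

**Lemma 4.2.** *Let $\mathcal Ih(t)=\int_0^t(\pi(t-r))^{-1/2}h(r)\,dr$. There is a constant $C_1$ such that, for a.e. $t\in I$,*
$$P(t)/\beta\ge\sqrt{\omega_0}\,\mathcal IP(t)-C_1(1+\Pi(t)).$$

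*Proof.* We have $P/\beta\ge-\int_{\Gamma_3}v_\nu$, and we use the mode $k=0$ of (3.5). By Lemmas 3.1 and 3.2, the normal row of $K(0,s)$ is $\sqrt{\omega_0/s}\,\nu+O(|s|^{-3/2})$. The symbol $s^{-1/2}$ is that of $\mathcal I$. The remainder has a kernel that is bounded on $I$, and it acts on $\int_{\Gamma_3}q$, whose length is at most $(1+\mu)P$. ∎

We say that a sequence $\beta_n\to\infty$ has **runaway time** $T^*\in I$ if $\Pi_{\beta_n}(t)$ is bounded for each $t<T^*$ and tends to infinity for each $t\in(T^*,T]$. The value $T^*=T$ means that there is no runaway before $T$. Since each $\Pi_\beta$ is nondecreasing, a diagonal argument over rational times shows that every sequence $\beta_n\to\infty$ has a subsequence with a runaway time.

**Theorem 4.1.** *Let $\beta=\beta_n$ have runaway time $T^*$. For every $t\in[0,T)$,*
$$\omega_0(t-T^*)_+\le\liminf_{n\to\infty}\frac{\log(1+\mathcal E_\beta(t))}{\beta^2}\le\limsup_{n\to\infty}\frac{\log(1+\mathcal E_\beta(t))}{\beta^2}\le\omega(t-T^*)_+ .$$
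*In particular, under (3.2),*
$$\lim_{n\to\infty}\frac{\log(1+\mathcal E_\beta(t))}{\beta^2}=\frac{(t-T^*)_+}{\rho(\zeta+2\eta)}.\tag{4.5}$$

*Proof.* For $t<T^*$ the upper bound follows from (4.3). For $t\ge T^*$, use (4.1) as well and let $t_1\uparrow T^*$, or take $t_1=0$ if $T^*=0$.

For the lower bound, assume $T^*<T$ and fix $\epsilon\in(0,1)$. Take $\delta>0$ so small that $T^*+2\delta<T$ and $\epsilon\sqrt{\omega_0}\ge2C_1\sqrt{3\pi\delta}$. Put $t_0=T^*+\delta$, $\alpha=(1-\epsilon)\sqrt{\omega_0}\beta$ and $G=1+\Pi$, with $G=1$ for negative times. At a time when
$$G(t)\ge2G(t-3\delta),\tag{4.6}$$
we have $\mathcal IP(t)\ge G(t)/(2\sqrt{3\pi\delta})$. For almost all such times, Lemma 4.2 therefore gives
$$P(t)\ge\alpha\,\mathcal IP(t)\ge c\beta G(t).\tag{4.7}$$

For large $n$, (4.6) holds on $[t_0,t_0+\delta]$, because $G(t_0)\to\infty$ while $G(T^*-\delta)$ stays bounded. Suppose that it holds on $[t_0,t']$ with $t'\ge t_0+\delta$. Then $G'\ge c\beta G$ there, so for large $n$
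$$G(t')\ge e^{c\beta\delta}G(t'-\delta)>2G(t'-3\delta).$$
By continuity, (4.6) holds on all of $[t_0,T]$.

For large $n$ we also have $\alpha\Pi(t_0)\ge\sqrt{\pi T}$. Thus (4.7) implies
$$P(t)\ge1+\alpha\int_{t_0}^t(\pi(t-r))^{-1/2}P(r)\,dr\quad\text{for a.e. }t>t_0.$$
Iterate this inequality and keep only the even terms. Two Abel integrations make one ordinary integration, so $P(t)\ge e^{\alpha^2(t-t_0)}$. By (4.2), for $t_0<t<T$ and large $n$,
$$C(\mathcal E(t)+\beta)\ge\beta^{-2}e^{\alpha^2(t-t_0)}.$$
Let $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$. Formula (4.5) follows from Lemma 3.1. ∎

The rate in (4.5) is that of a flat boundary layer. Outside (3.2), a corrugated layer grows faster, and one fixed smooth load can excite it.

**Theorem 4.2.** *Suppose that (3.2) fails, and let $\mu=0$ and $u_0=v_0=0$. There are a smooth load $f_0$, a time $t_0\in(0,T)$, a number $\omega_1>\omega_0$ and a sequence $\beta_n\to\infty$ such that $\mathcal E_{\beta_n}(t_0)>\exp(\omega_1\beta_n^2t_0)$. Hence (4.5) holds for all data if and only if (3.2) holds.*

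*Proof.* Put $\Phi(v)=\frac12\langle Bv,v\rangle+\frac\beta2\int_{\Gamma_3}|v_\nu|v_\nu$. The equation is $\rho\dot v+\Phi'(v)+Au=f_0$, and it is positively homogeneous.

*Step 1: a trial field.* Since $\omega>\omega_0$, there is $r>0$ with $K^0_{\nu\nu}(re_1,\omega_0)>1=K^0_{\nu\nu}(0,\omega_0)$. Let $\phi_0$ and $\phi_r$ be the half-space profiles for $q=\nu$ and $s=\omega_0$, at $k=0$ and $k=re_1$. On these profiles the form $\mathfrak b^0(\phi,\phi)-|\phi_\nu(0)|^2$ equals $K^0_{\nu\nu}-(K^0_{\nu\nu})^2$. It is thus zero at $\phi_0$ and negative at $\phi_r$.

Let $\psi=-\phi_0+\epsilon\operatorname{Re}(e^{irx_1}\phi_r)$, with $\epsilon>0$ so small that $\psi_\nu<0$ at $x_d=0$. By orthogonality, the corresponding form over one period is negative at $\psi$. It stays negative if we cut $\psi$ off at a large depth and replace $\omega_0$ by a slightly larger $\omega_2$. For large $\beta$ with $\beta r\in\mathbb N$, the field $\psi_\beta(x)=\psi(\beta x)$ belongs to $V$, and
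$$-\Phi(\psi_\beta)-\tfrac12\omega_2\beta^2\rho\|\psi_\beta\|_H^2\ge c\beta.\tag{4.8}$$

*Step 2: a growth criterion.* For a positive function $s(t)$, set $L=-\Phi(v)-\langle Au,v\rangle-\frac s2\mathcal E^2$. Testing the equation with $v$ and $\dot v$ gives
$$L'-2sL=\rho\|\dot v-sv\|_H^2-(f_0,\dot v-sv)_H+s^2\langle Au,u\rangle-\langle Av,v\rangle-\tfrac12s'\mathcal E^2.$$
By (4.4) with $\alpha=2\beta$, we have $L\le C\beta^2\mathcal E^2-c\|v\|_V^2$. So there is $C_2$ such that $\langle Av,v\rangle\le\frac12C_2\beta^2\mathcal E^2$ whenever $L\ge0$.

Take $s(t)=(\omega_2-C_2t)\beta^2$. Fix $t_0\in(0,T)$ and $\omega_1$ with $\omega_0<\omega_1<\omega_2-C_2t_0$. Then $L'\ge2sL-\|f_0\|_H^2/(4\rho)$ as long as $L\ge0$ and $t\le t_0$. Put $t_\beta=\beta^{-2}$. If $v(t_\beta)\in V$ and
$$\int_{t_\beta}^{t_0}e^{-2\omega_1\beta^2(t-t_\beta)}\|f_0\|_H^2\,dt<2\rho L(t_\beta),\tag{4.9}$$
it follows that
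$$C\beta^2\mathcal E(t_0)^2\ge\tfrac12L(t_\beta)\,e^{2s(t_0)(t_0-t_\beta)}.\tag{4.10}$$
These computations are made on Galerkin approximations whose data at $t_\beta$ converge in $V\times V$. The boundary term is Lipschitz in $L^2(\Gamma_3)$, so the approximations converge in the energy norm at each time. Thus (4.10) passes to the limit.

*Step 3: a pulse.* Take a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi'(1)=1$. Take $\vartheta\in C_c^\infty((-\ell,0])$ with $\vartheta(0)=0$ and $\vartheta'(0)=1$. On $[0,2t_\beta]$, let
$$\tilde u=\beta^{-2}\chi(\beta^2t)\psi_\beta(x)+\beta^{-4}\vartheta(\beta^4x_d)h(x',t).$$
The second term vanishes on $\Gamma_3$. Its traction is $Q_{\mathbb A}\dot h+Q_{\mathbb G}h$, where $Q_{\mathbb A}$ and $Q_{\mathbb G}$ are the positive definite acoustic matrices in the direction $\nu$. The condition $\sigma\nu=\beta(\partial_t\tilde u_\nu)\nu$ is therefore a linear ordinary differential equation for $h$, which we solve with $h(0)=0$. As $\partial_t\tilde u_\nu\le0$ on $\Gamma_3$, the field $\tilde u$ then satisfies the contact conditions.

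We have $\dot h=O(\beta)$ and $\nabla\dot h=O(\beta^2)$. Hence the second term and its velocity are $O(\beta^{-1})$ in $V$ and $O(\beta^{-5})$ in $H$. Since $\|\psi_\beta\|_V^2=O(\beta)$, (4.8) shows that $\tilde u$ has $L(t_\beta)\ge1$ for large $\beta$.

Let $F_\beta$ be the volume force of $\tilde u$, cut off smoothly between $t_\beta$ and $t_\beta+\beta^{-N}$. For a large fixed $N$, $\int_{t_\beta}^T\|F_\beta\|_H^2\to0$. Each derivative of $F_\beta$ is polynomially bounded in $\beta$, so $e^{-\beta}F_\beta\to0$ in $C^\infty$.

*Step 4: a fixed load.* Let $\mathcal F$ be the closure in $C^\infty(\overline\Omega\times I)$ of the loads that vanish near $t=0$. Let $\mathcal U_j$ be the set of $f_0\in\mathcal F$ such that $\mathcal E_\beta(t_0)>e^{\omega_1\beta^2t_0}$ for some $\beta>j$. It is open, by the energy estimate for differences at fixed $\beta$.

Let $f$ vanish near $t=0$, and take $f_0=f+e^{-\beta}F_\beta$ with $\beta$ large. The solution equals $e^{-\beta}\tilde u$ up to time $t_\beta$, so $L(t_\beta)\ge e^{-2\beta}$. The integral in (4.9) is $o(e^{-2\beta})$. By (4.10), $f_0\in\mathcal U_j$, so $\mathcal U_j$ is dense. Baire's theorem gives a load in $\bigcap_j\mathcal U_j$. ∎

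## 5. The solution of the wear-free contact problem

Before $T^*$, estimate (4.3) gives only polynomial bounds. The next lemma turns them into uniform ones.

**Lemma 5.1.** *Let $\mu<\mu_*$. For all large $\beta$ and all $0<t_0<t_1\le T$,*
$$\|p_\beta\|_{t_0}\le C+C\beta e^{-c\beta^2(t_1-t_0)}\big(1+\|p_\beta\|_{t_1}\big).$$

*Proof.* Set $p=0$ after time $t_1$. On the whole time axis, define
$$h=p^0-p-\mu R(p\xi),\qquad\varphi=K_{\nu\nu}h.$$
By (3.5) and causality, $\beta|\varphi|=p$ for $t<t_1$. Also $\|h\|_{t_0}\le C(1+\|p\|_{t_0})$ and $\|\varphi\|_*\le C(1+\|p\|_{t_1})$. We use the probability densities
$$j_\lambda(x',t)=c_d\lambda^{d+1}e^{-\lambda|x'|-\lambda^2|t|}\quad\text{on }\mathbb R^{d-1}\times\mathbb R.$$

*Low frequencies.* Let $J$ be convolution with $j_\lambda$, where $\lambda=\epsilon\beta$ and $\epsilon<1$ will be fixed below. For $\lambda^2\ge2\gamma$, the operator $J$ has norm at most $2$ for $\|\cdot\|_*$, and it commutes with our multipliers. Moreover,
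$$|\nabla J\varphi|\le\lambda J|\varphi|,\qquad|\partial_tJ\varphi|\le\lambda^2J|\varphi|.$$
The symbol $E=|k|+\lambda+s/\lambda$ satisfies $|E|\ge\Lambda/\sqrt2$, so $D/E$ is bounded uniformly in $\lambda$. Since $Jh=(D/E)EJ\varphi$, (3.4) gives
$$\|Jh\|_{t_0}\le C\lambda\|J|\varphi|\|_{t_0}\le C\epsilon\|Jp\|_{t_0}+C\mathcal R,\qquad\mathcal R=\lambda e^{-\lambda^2(t_1-t_0)/2}\|\varphi\|_* .$$
Here $\mathcal R$ bounds the contribution of the times after $t_1$, by Young's inequality.

Now $Jp=Jp^0-Jh-\mu RJ(p\xi)$. Because $p\ge0$ and $|\xi|\le1$, we have $|J(p\xi)|\le Jp$. Hence
$$\|Jp\|_{t_0}\le C+(\theta+C\epsilon)\|Jp\|_{t_0}+C\mathcal R.$$
Fix $\epsilon$ with $\theta+C\epsilon<1$. Then $\|Jp\|_{t_0}\le C(1+\mathcal R)$.

*High frequencies.* Let $J'$ be convolution with the causal kernel $2j_{N\beta}\mathbf 1_{\{t>0\}}$, where $N\ge1$. Its symbol is the product of $(1+s/(N\beta)^2)^{-1}$ and a bounded spatial factor $1+O(|k|/(N\beta))$. Thus $|1-J'|\le C\Lambda/(N\beta)$, and (3.1) and (3.4) give
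$$\beta\|\varphi-J'\varphi\|_{t_0}\le CN^{-1}(1+\|p\|_{t_0}).$$
Comparing the kernels, we find for $t\le t_0$ that
$$\beta|J'\varphi|\le J'p\le2(N/\epsilon)^{d+1}Jp.$$
Consequently,
$$\|p\|_{t_0}\le CN^{-1}(1+\|p\|_{t_0})+2(N/\epsilon)^{d+1}\|Jp\|_{t_0}.$$
Fixing $N$ large completes the proof. ∎

**Theorem 5.1.** *Let $\mu<\mu_*$, and let $\beta_n$ have runaway time $T^*>0$. There are a subsequence and a solution $(u,p,\xi)$ of Problem 2.3 on every $[0,t]$ with $t<T^*$, such that for each such $t$*
$$u_{\beta_n}\to u\ \text{ in }H^1(0,t;V)\cap C^1([0,t];H),\qquad p_{\beta_n}\rightharpoonup p\ \text{ in }L^2(\Sigma_t),$$
*and $\|(\dot u_{\beta_n})_\nu\|_{L^2(\Sigma_t)}=O(1/\beta_n)$.*

*Proof.* Apply Lemma 5.1 with $t_0=t<t_1<T^*$. By (4.3), the last term tends to zero. The pressures are therefore bounded in $L^2(\Sigma_t)$, which gives the bound on the normal velocity.

Along a diagonal subsequence, $q_n\rightharpoonup q$ in each $L^2(\Sigma_t)$. Let $u$ solve (2.1) with this $q$. By (3.1), $K$ maps $L^2(\Sigma_t)$ boundedly into $H^{1/2}(\Sigma_t)$. It is thus compact on $L^2(\Sigma_t)$, and $v_n\to v$ strongly there. The right-hand side $-\int_{\Gamma_3}(q_n-q)\cdot(v_n-v)$ of the energy identity for the difference tends to zero in $L^1(0,t)$. This proves the strong convergence.

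Put $p=q_\nu$. Then $v_\nu=0$ and $p\ge0$. The convex constraint $|q_\tau|\le\mu p$ survives weak limits. The identity $q_\tau\cdot(v_\tau-v^*)=\mu p|v_\tau-v^*|$ also passes to the limit, since each side pairs a weakly convergent factor with a strongly convergent one. These relations give (2.2). ∎

**Remark 5.1.** The theorem always covers $\mu\le1$. Under (3.2), $\mu_*=2+\zeta/\eta$.

## 6. The runaway time for fast sliding

Let $\mu<\mu_*$, and write $v^*=-Ue$ with a fixed tangential unit vector $e$. We take $U$ large, which is the regime in which (1.1) is derived. In this section the constants do not depend on $U$.

For $\beta\in[1,\infty]$, put
$$S_\beta=(1+D/\beta)^{-1},\qquad S^0_\beta=(1+D_0/\beta)^{-1},$$
where $1/\infty=0$. By (3.1), $|S_\beta|\le1$. The function $(1+c\sqrt s)^{-1}$ is completely monotone and equals $1$ at $0$. By Bernstein's theorem [6, XIII.4], $S^0_\beta$ is convolution in time with a probability measure on $[0,\infty)$. So it preserves positivity and is a contraction on $Y$.

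We first remove the absolute value from the contact law, and impose no sign on the pressure.

**Lemma 6.1.** *There is $U_0$ such that, for $U\ge U_0$ and $\beta\in[1,\infty]$, the system (2.1), (2.2) has a solution whose pressure $y_\beta$ and friction field $\xi_\beta$ satisfy*
$$y_\beta=S_\beta\big(p^0-\mu R(y_\beta\xi_\beta)\big).\tag{6.1}$$
*On $\Sigma$, this solution has $v_\nu=y_\beta/\beta$ and $|v|\le U/2$. Moreover $\|y_\beta\|_Y+\|\xi_\beta\|_Y\le C$.*

*Proof.* Write $\xi=e+\xi'$. Equation (6.1) is equivalent to
$$y=W_\beta\big(p^0-\mu R(y\xi')\big),\qquad W_\beta=(1+D/\beta+\mu Re)^{-1}.\tag{6.2}$$
Since $\operatorname{Re}D\ge0$ and $\theta<1$, we have $|W_\beta|+|s\partial_sW_\beta|\le C(1+\Lambda/\beta)^{-1}$. Also
$$W_\beta=S_\beta^0(1+M_\beta),\qquad M_\beta=-\big((D-D_0)/\beta+\mu Re\big)W_\beta.$$
By (3.1) and (3.3), $\sup|M_\beta|+[M_\beta]\le C$. So $W_\beta$ is bounded on $Y$, uniformly in $\beta$.

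For $\xi'$ in a small fixed ball of $Y$, a Neumann series solves (6.2). The solution $y$ and the trace $v=v^f-K(y(\nu+\mu\xi))$ are uniformly bounded Lipschitz functions of $\xi'$ with values in $Y$. The map $\Xi(a)=(e+a)/|e+a|-e$ is analytic near $0$ and vanishes at $0$. By its power series, it is Lipschitz on a small ball of the algebra $Y$. For large $U$, the map $\xi'\mapsto\Xi(v_\tau/U)$ is therefore a contraction of our ball, and its fixed point satisfies (2.2). Finally, (3.5) and $K_{\nu\nu}(1-S_\beta)=S_\beta/\beta$ give $v_\nu=y/\beta$. ∎

For $\beta=\infty$ we call this the *wear-free sliding solution*, and denote it by $(u_\infty,p_\infty,\xi_\infty)$. Its pressure may become negative.

**Lemma 6.2.** *After increasing $U_0$, the following holds. Let a solution of (2.1), (2.2) on $[0,t]$ have pressure $y\in L^2(\Sigma_t)$ and friction field $\xi$ satisfying (6.1) for some $\beta\le\infty$. Then*
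$$\|y-p_\infty\|_t+\|\xi-\xi_\infty\|_t\le C\|(S_\beta-1)p_\infty\|_t .$$

*Proof.* Subtracting the two equations gives
$$y-p_\infty=(S_\beta-1)p_\infty-\mu S_\beta R\big((y-p_\infty)\xi+p_\infty(\xi-\xi_\infty)\big).$$
Hence $(1-\theta)\|y-p_\infty\|_t\le\|(S_\beta-1)p_\infty\|_t+C\|\xi-\xi_\infty\|_t$.

Since $|v_{\infty\tau}-v^*|\ge U/2$, (2.2) implies $|\xi-\xi_\infty|\le4|v-v_\infty|/U$. This holds also where $v_\tau=v^*$. By (3.5),
$$\|\xi-\xi_\infty\|_t\le CU^{-1}\big(\|y-p_\infty\|_t+\|\xi-\xi_\infty\|_t\big).$$
For large $U$, the two inequalities give the claim. ∎

Define the first time of zero pressure and the first time of tension by
$$T_0=\sup\{t\in I:\operatorname{ess\,inf}_{\Sigma_t}p_\infty>0\},\qquad T_1=\sup\{t\in I:p_\infty\ge0\text{ a.e. on }\Sigma_t\},$$
where both conditions count as true for $t=0$.

**Theorem 6.1.** *Let $\mu<\mu_*$ and $|v^*|\ge U_0$. Then every runaway time satisfies*
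$$T_0\le T^*\le T_1.$$
*For $t<T_0$, the whole family $u_\beta$ converges to $u_\infty$ on $[0,t]$ in the sense of Theorem 5.1, and $(\dot u_\beta)_\nu\ge0$ on $\Sigma_t$ for large $\beta$. If $T_0=T_1$, then Theorem 4.1 holds for the whole family $\beta\to\infty$, with $T^*=T_0$.*

*Proof.* By Lemma 3.4, any limit in Theorem 5.1 satisfies (6.1) with $\beta=\infty$. By Lemma 6.2, it is the wear-free sliding solution. Hence $p_\infty\ge0$ before $T^*$, and $T^*\le T_1$.

For the other bound, we show that $y_\beta$ is nonnegative. Dominated convergence on the transform side gives $\|(S_\beta-1)p_\infty\|_T\to0$. By Lemmas 6.1 and 6.2, $y_\beta\xi_\beta-p_\infty\xi_\infty$ is bounded in $Y$ and tends to zero in $L^2(\Sigma)$. Lemma 3.3 then shows that
$$g_\beta=p^0-\mu R(y_\beta\xi_\beta)$$
is bounded in $Y$ and tends to $p_\infty$ in $L^\infty(\Sigma)$.

Write
$$y_\beta=S^0_\beta(1+N_\beta)g_\beta,\qquad N_\beta=\frac{D_0-D}{\beta+D}.$$
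The symbol $N_\beta$ is bounded, and
$$|N_\beta|+|s\partial_sN_\beta|\le\frac{C\langle k\rangle}{\beta+\Lambda}\le C\beta^{-1/4}\langle k\rangle|s|^{-3/8}.$$
By Lemma 3.3, $(1+N_\beta)g_\beta\to p_\infty$ in $L^\infty(\Sigma)$.

Let $t<T_0$. For large $\beta$, the function $(1+N_\beta)g_\beta$ is positive on $\Sigma_t$. As $S^0_\beta$ is causal and preserves positivity, $y_\beta\ge0$ on $\Sigma_t$. Thus $y_\beta=\beta v_\nu=\beta|v_\nu|$ there. By Lemma 2.1, the solution of Lemma 6.1 coincides with $u_\beta$ on $[0,t]$. In particular $\Pi_\beta(t)$ is bounded, so $T^*\ge T_0$.

The statements about the whole family follow by applying Theorems 4.1 and 5.1 to subsequences of an arbitrary sequence. ∎

**Remark 6.1.** Every smooth function $\bar p$ on $\overline\Sigma$ occurs as $p_\infty$. Take $u=\vartheta(x_d)h(x',t)$ with $Q_{\mathbb A}\dot h+Q_{\mathbb G}h=-\bar p(\nu+\mu e)$, read off $f_0,u_0,v_0$, and apply Lemmas 3.4 and 6.2. For $\bar p=2+\cos x_1-t$ and $T=2$, we get $T_0=T_1=1$. Local tension thus triggers the runaway, although the total wear-free force stays compressive until time $2$.

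**Remark 6.2.** With the convention $w=-u_\nu$ behind (1.1), Theorem 6.1 gives $\dot w=-p_\beta/\beta$ before $T_0$. So while the model approximates wear-free contact, it satisfies Archard's law with the opposite sign. If $|\dot u_\nu|$ is replaced by $(\dot u_\nu)_+$, then $-q\cdot v\le C\beta$, so $\mathcal E_\beta\le C\sqrt\beta$ and the exponential growth disappears.

**Remark 6.3.** We have not determined the exact growth constant outside (3.2), the limit before $T^*$ when $\mu\ge\mu_*$, or the position of $T^*$ in $[T_0,T_1]$ when the pressure touches zero without crossing it. Curved contact surfaces and contact zones with edges are not covered.
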